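# The Price of Persistent Particles: Worst-Case Dimension Dependence of Gibbs Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs gradient descent (GGD) estimates gradients from $n$ Langevin particles that are never resampled. Zekri, Korba and Boullé bound its long-run averaged squared gradient by $C/n$. We study how $C$ must depend on the number $p$ of parameters and on a small constant stepsize $\varepsilon$. We assume a uniform log-Sobolev inequality, a drift that is Lipschitz in the parameter, and an update that is Lipschitz in the mean of a fixed bounded observable, all with normalized constants. The state dimension and the dependence of the update on the parameter are unrestricted.

On this class, independent samples have a dimension-free error. For GGD, we prove that the optimal $C$ is of order $1+p\,e^{-\Theta(1/\varepsilon)}$. The lower bound comes from constructed examples with strongly log-concave targets, a convex objective and an unbiased update. Their error stays of order one with arbitrarily many particles, although the infinite-particle flow converges. At a fixed stepsize, they need only $O(n)$ parameters, or alternatively $O(\log n)$ state dimensions. The upper bound controls the information that the parameter carries about the particles.

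## 1 Introduction

Training an energy-based model or tuning a sampler to a reward leads to a problem of the form

$$\min_{\theta\in\mathbb R^p}\ \ell(\theta):=\mathcal F(\pi(\theta)),\qquad \pi(\theta)\propto e^{-V(\cdot,\theta)}\ \text{ on }\mathbb R^d, \tag{1}$$

where $\ell\ge0$ and $\nabla\ell(\theta)=\Gamma(\pi(\theta),\theta)$ for a given map $\Gamma$, called the Gibbs gradient.

**Gibbs gradient descent.** The single-loop method of Marion et al. (2025) evaluates $\Gamma$ on particles that move together with the parameter:

$$\begin{aligned}
dX^i_t&=-\nabla_1V(X^i_t,\theta_t)\,dt+\sqrt2\,dB^i_t,\\
d\theta_t&=-\varepsilon_t\,\Gamma(\rho^{(n)}_t,\theta_t)\,dt,\qquad \rho^{(n)}_t=\frac1n\sum_{i=1}^n\delta_{X^i_t}.
\end{aligned} \tag{2}$$

Here $\theta_0$ is deterministic and the $X_0^i$ are i.i.d. with law $\rho_0$.

Zekri, Korba and Boullé (2026), cited below as [ZKB], analyze this system for nonconvex objectives. At a small constant stepsize, they bound the averaged squared gradient by $C/T$ for infinitely many particles, and by $C(1/n+1/T)$ for $n$ particles. The first bound is dimension-free. The second uses the same stepsize condition, but requires $\Gamma$ to be Lipschitz in a Sobolev norm $H^{-s}$ with $s>d/2$.

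The natural improvement would be to require only bounded observables and obtain a dimension-free constant, as in ordinary Monte Carlo. We show that this is impossible at any fixed stepsize, and identify the stepsize at which it becomes possible.

**Contributions.** All results concern the class in Assumption 2.1, here with normalized constants.

1) For small $\varepsilon$, we prove that the long-run error is $O\big((1+pe^{-c/\varepsilon})/n\big)$ in every state dimension (Theorem 3.1).
2) For every $\varepsilon\in(0,1]$ and all large $n$, we construct an instance with $p\le e^{C/\varepsilon}n$ whose long-run error exceeds an absolute constant. A variant has $d\le e^{C/\varepsilon}\log n$, so exponentially many particles can be insufficient (Theorem 3.2).
3) These bounds determine the optimal constant in front of $1/n$, up to absolute factors and the constant in the exponent. When $n$ is large and $p\ge n^2$, the worst-case error passes from order $1/n$ to order one at $\varepsilon\asymp1/\log p$ (Corollary 3.3).

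**Organization of the paper.** Section 2 covers earlier work and the assumptions. Section 3 states and discusses the results. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Related work

Persistent particles are standard for energy-based models (Tieleman, 2008). Time-uniform guarantees are known under strong concavity (Caprio et al., 2025), dissipativity and semigroup estimates (Valsecchi Oliva et al., 2025), or joint contractivity (Zhang and Akyildiz, 2026). Kassing and Miwa (2026) give asymptotic results for vanishing stepsizes.

The closest result is [ZKB, Thm. 3.2]. We cannot reuse its proof, for two reasons. Lemma D.1 there symmetrizes dependent particles, and the entropy computation uses a Fokker–Planck equation with a random drift for their unconditional law. That argument uses $H^s$ only through its bounded reproducing kernel. It would therefore give a dimension-free constant under Assumption 2.1, which our lower bound excludes.

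The *statement* of [ZKB, Thm. 3.2] lets the constant depend on the instance and is not contradicted. Our Theorem 3.1 proves it when the log-Sobolev inequality holds for all $\theta$ and the initial relative entropy is finite. For constant stepsizes, we need a smaller numerical threshold.

Our upper bound combines three existing ideas: conditioning on a delayed iterate (Bhandari et al., 2018), paying for adaptivity with mutual information (Russo and Zou, 2016), and adding Gaussian noise only in the analysis (Neu et al., 2021). Liang et al. (2024) study the decay of mutual information along Langevin dynamics with a fixed target.

The closest negative result is due to Cao et al. (2026). They trap Langevin dynamics with an inexact score built from the samples used to initialize it. Our instance is fixed before the particles are drawn, and its drift is always the exact score of a strongly log-concave law. We borrow nearly orthogonal codes from Feldman (2016), and the storage of a sample in auxiliary coordinates from Schliserman et al. (2024). The mechanism is that of a Maxwell demon (Sagawa and Ueda, 2010).

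### 2.2 Regularity assumptions

A law $\pi$ satisfies the log-Sobolev inequality (LSI) with constant $\mu$ if $\mathrm{KL}(\rho\|\pi)\le\frac1{2\mu}\int|\nabla\log(\rho/\pi)|^2d\rho$ for all $\rho$.

**Assumption 2.1.** *The objective $\ell\ge0$ is $C^1$, the potential $V$ is $C^2$, and $K_0:=\mathrm{KL}(\rho_0\|\pi(\theta_0))<\infty$. Moreover:*

*(i) $|\nabla_1V(x,\theta)-\nabla_1V(x,\theta')|\le L_X|\theta-\theta'|$ for all $x,\theta,\theta'$.*

*(ii) Every $\pi(\theta)$ satisfies the LSI with constant $\mu$.*

*(iii) There is a measurable map $\Phi$ from $\mathbb R^d$ to the unit ball of a separable Hilbert space such that, with $m(\rho)=\int\Phi\,d\rho$,*

$$|\Gamma(\rho,\theta)-\Gamma(\rho',\theta)|\le L\,|m(\rho)-m(\rho')|\qquad\text{for all }\rho,\rho',\theta .$$

Condition (i) is the mixed-derivative bound of [ZKB]. Condition (iii) contains their Sobolev hypothesis. Indeed, if $\Gamma$ is $H^{-s}$-Lipschitz with constant $L_{\Gamma,s}$ and $K_s$ is the kernel of $H^s$, take

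$$\Phi(x)=K_s(x,\cdot)/\sqrt{K_s(0,0)},\qquad L=L_{\Gamma,s}\sqrt{K_s(0,0)}.$$

Since $\Phi$ does not depend on $\theta$, the empirical measure $\hat\rho$ of $n$ independent samples from $\rho$ satisfies

$$\mathbb E\sup_\theta|\Gamma(\hat\rho,\theta)-\Gamma(\rho,\theta)|^2\le L^2/n. \tag{3}$$

A larger error therefore cannot be explained by a failure of uniform convergence. The particles themselves must be out of equilibrium.

## 3 Dimension dependence of Gibbs gradient descent

### 3.1 Upper bound

**Theorem 3.1 (Finite-particle upper bound).** *Under Assumption 2.1, consider any global solution of Eq. (2) with a positive nonincreasing schedule. If $\bar\varepsilon:=\varepsilon_0LL_X\mu^{-3/2}\le1/26$, then for all $n\ge1$ and $T>0$,*

$$\int_0^T\varepsilon_t\,\mathbb E|\nabla\ell(\theta_t)|^2dt\le 2\ell(\theta_0)+\frac{5L\sqrt\mu}{L_X}K_0+\frac{L^2}{n}\Big(16+100\,p\,e^{-1/(13\bar\varepsilon)}\Big)\int_0^T\varepsilon_t\,dt .$$

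*If instead $\varepsilon_t\to0$, with no condition on $\varepsilon_0$, the left side is at most $C'+\frac{17L^2}{n}\int_0^T\varepsilon_t\,dt$. The constant $C'$ may depend on $p$, but not on $n$ or $T$.*

The state dimension does not appear, and no modulus of continuity of $\Gamma$ in $\theta$ is used. Informally, the parameter holds about $p$ nats of information on the particles. The LSI erases this information exponentially fast, while the parameter needs a time of order $1/\varepsilon$ to act on it.

### 3.2 Lower bound

**Theorem 3.2 (A plateau of order one).** *There are absolute constants $c,C,n_0>0$ with the following property. Let $\varepsilon\in(0,1]$ and $n\ge n_0$, and choose either*

*(a) $p\le e^{C/\varepsilon}n$ and $d\le e^{C/\varepsilon}n$, or*

*(b) $p\le e^{C/\varepsilon}n\log n$ and $d\le e^{C/\varepsilon}\log n$.*

*There is a smooth instance of Eq. (1) with these dimensions, satisfying Assumption 2.1 with $\mu=1/2$ and $L_X=L=1$, such that:*

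- *$\frac12I\preceq\nabla_1^2V\preceq\frac32I$ everywhere, and $\ell$ is convex;*
- *$\Gamma(\rho,\theta)$ is affine in $m(\rho)$, with $\Phi\in C_c^\infty(\mathbb R^d;\mathbb R^3)$;*
- *$\ell(\theta_0)=1$ and $\rho_0=\pi(\theta_0)$.*

*On this instance, GGD with $n$ particles and $\varepsilon_t\equiv\varepsilon$ satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2dt\ \ge\ c .$$

Because $\Gamma$ is affine, independent samples would estimate the gradient without bias and with variance at most $1/n$. By Pinsker's inequality, $\Gamma$ is $\sqrt{\mathrm{KL}}$-Lipschitz with constant $\sqrt2$. Hence, for $\varepsilon\le1/20$, the infinite-particle flow converges at rate $1/T$ by [ZKB, Thm. 3.1]. For comparison, the lower bound stated in [ZKB, Prop. 3.1] is $c/n$.

**The mechanism.** In dimension $k\gg n$, most of $n$ Gaussian particles lie in a common half-space of small Gaussian mass. They remain there for a time of order $\log(k/n)$. We call a smoothed indicator of such a set a *tag*.

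A force applied only on the tag displaces most particles and barely changes $\pi(\theta)$. The resulting gradient error is of order one, so it can move the parameter at speed of order $\varepsilon$. If $\log(k/n)\gg1/\varepsilon$, this motion installs a new tag before the old one expires. The error then sustains itself.

### 3.3 The optimal constant

Let $\mathcal P(n,p,\varepsilon)$ be the supremum of $\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|\nabla\ell(\theta_t)|^2dt$ at constant stepsize $\varepsilon$. The supremum runs over all $d$ and all instances with $p$ parameters that satisfy Assumption 2.1 with $\mu=1/2$ and $L_X=L=1$.

**Corollary 3.3.** *There are absolute constants $c,C,n_0>0$ such that, for all $p\ge1$ and $0<\varepsilon\le1/75$,*

$$c\big(1+p\,e^{-C/\varepsilon}\big)\ \le\ \sup_{n\ge1}\,n\,\mathcal P(n,p,\varepsilon)\ \le\ 16+100\,p\,e^{-1/(37\varepsilon)} .$$

*If moreover $n\ge n_0$ and $p\ge n^2$, then*

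$$\frac cn\le\mathcal P\le\frac{116}{n}\quad\text{for }\varepsilon\le\frac1{37\log p},\qquad\qquad \mathcal P\ge c\quad\text{for }\varepsilon\ge\frac{2C}{\log p}.$$

## 4 Conclusion

With bounded observables, a dimension-free stepsize suffices for the infinite-particle flow. Persistent particles need a stepsize of order $1/\log p$ to retain a dimension-free $1/n$ guarantee in the worst case. At a fixed small stepsize, the optimal constant is linear in $p$ and can be exponential in $d$.

**Limitations.**

- The hard instances depend on $n$ and $\varepsilon$. Their Gibbs gradient is engineered, and neither its $\theta$-derivatives nor the curvature of $\ell$ are bounded uniformly in $n$. We do not show the same failure for the maximum-likelihood gradient of an energy-based model.
- The instances are $H^{-s}$-Lipschitz for every $s>d/2$, but we do not bound these constants uniformly. Optimality is relative to Assumption 2.1.
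- The constants in the two exponents differ, and we do not determine $\mathcal P$ for every triple $(n,p,\varepsilon)$.
- All results are in continuous time.

# Appendix

## A Notations and standard facts

We write $|\cdot|$ for Euclidean, Hilbert and operator norms. We set $\Pi_\vartheta=\pi(\vartheta)^{\otimes n}$ and $\mathbf X_t=(X^1_t,\dots,X^n_t)$. We use the following facts; see Bakry et al. (2014) for the first three.

- **Variational formula.** $\mathrm{KL}(\rho\|\Pi)=\sup_f\{\int f\,d\rho-\log\int e^fd\Pi\}$.
- **Consequences of the LSI.** The LSI tensorizes. If $\Pi$ satisfies it with constant $1$, its Langevin semigroup obeys $\|P_hF\|_{L^q(\Pi)}\le\|F\|_{L^2(\Pi)}$ for $q=1+e^{2h}$. Also, every centered $\delta$-Lipschitz $f$ has $\int e^fd\Pi\le e^{\delta^2/2}$ (Herbst).
- **Bakry–Émery criterion.** A $\mu$-strongly convex potential gives the LSI with constant $\mu$.
- **Gaussian matrices** (Davidson and Szarek, 2001). For $k\ge n$, the singular values of a $k\times n$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

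Replacing $(x,t,\theta,\Gamma,\ell)$ by

$$\big(\sqrt\mu\,x,\ \ \mu t,\ \ L_X\theta/\sqrt\mu,\ \ \Gamma/L,\ \ L_X\ell/(L\sqrt\mu)\big)$$

makes $\mu=L_X=L=1$ and multiplies the stepsize by $LL_X\mu^{-3/2}$. Appendices B and C use this normalization.

## B Technical lemmas for proofs

The first lemma is a standard perturbed entropy inequality. We give a proof that applies to non-Markov perturbations.

**Lemma B.1.** *Let $\Pi\propto e^{-U}$ satisfy the LSI with constant $1$, with $U\in C^2$. Suppose that $dX_r=(-\nabla U(X_r)+u_r)\,dr+\sqrt2\,dB_r$ on $[s,t]$, with $u$ bounded and progressively measurable. Then*

$$\mathrm{KL}(\mathrm{Law}(X_t)\|\Pi)\le e^{-(t-s)}\,\mathrm{KL}(\mathrm{Law}(X_s)\|\Pi)+\tfrac12\sup_{r\in[s,t]}\mathbb E|u_r|^2 .$$

*Proof.* First consider an interval $[0,h]$, and write $\mathrm{KL}_r=\mathrm{KL}(\mathrm{Law}(X_r)\|\Pi)$. By Girsanov's theorem, there is a measure $\mathbb Q$ under which $X$ is the unperturbed diffusion with the same initial law, and $\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac14\mathbb E\int_0^h|u_r|^2dr$.

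For bounded $f$, the variable $e^{f(X_h)}/P_he^f(X_0)$ has $\mathbb Q$-mean one. The variational formula gives

$$\mathbb Ef(X_h)\le\mathbb E\log P_he^f(X_0)+\tfrac14\,\mathbb E\int_0^h|u_r|^2dr .$$

With $q=1+e^{2h}$, the variational formula and hypercontractivity give

$$\mathbb E\log P_he^f(X_0)\le\frac{\mathrm{KL}_0}{q}+\log\|P_he^f\|_{L^q(\Pi)}\le\frac{\mathrm{KL}_0}q+\frac12\log\int e^{2f}d\Pi .$$

Combine these bounds, multiply by two and optimize over $f$. Since $2/q\le e^{-h}$, we obtain $\mathrm{KL}_h\le e^{-h}\mathrm{KL}_0+\frac h2\sup_r\mathbb E|u_r|^2$. Iterate over a uniform partition of $[s,t]$ and let its mesh tend to zero. □

**Lemma B.2.** *For all $\vartheta,\vartheta'$ and every law $\rho$ on $(\mathbb R^d)^n$,*

$$\mathrm{KL}(\rho\|\Pi_{\vartheta'})\le2\,\mathrm{KL}(\rho\|\Pi_\vartheta)+n|\vartheta-\vartheta'|^2,\qquad |m(\pi(\vartheta))-m(\pi(\vartheta'))|^2\le2|\vartheta-\vartheta'|^2 .$$

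*Proof.* The function $f=V(\cdot,\vartheta')-V(\cdot,\vartheta)$ is $|\vartheta-\vartheta'|$-Lipschitz. By Herbst's bound,

$$\int\frac{d\pi(\vartheta)}{d\pi(\vartheta')}\,d\pi(\vartheta)=\int e^fd\pi(\vartheta)\int e^{-f}d\pi(\vartheta)\le e^{|\vartheta-\vartheta'|^2}.$$

Write $\mathrm{KL}(\rho\|\Pi_{\vartheta'})=\mathrm{KL}(\rho\|\Pi_\vartheta)+\int\log\frac{d\Pi_\vartheta}{d\Pi_{\vartheta'}}d\rho$ and apply the variational formula to the last term. This proves the first claim. For the second, take $n=1$ and $\rho=\pi(\vartheta)$, and use Pinsker's inequality. □

**Lemma B.3.** *Let $D(\mathbf x)=|\frac1n\sum_i\Phi(x^i)-m(\pi(\vartheta))|$. Then $\int D^2d\rho\le\frac8n\big(\mathrm{KL}(\rho\|\Pi_\vartheta)+1\big)$.*

*Proof.* Under $\Pi_\vartheta$ we have $\mathbb ED\le n^{-1/2}$. McDiarmid's inequality gives $\mathbb P(D-\mathbb ED\ge u)\le e^{-nu^2/2}$. Therefore

$$\mathbb Ee^{nD^2/8}\le e^{1/4}\,\mathbb Ee^{n(D-\mathbb ED)_+^2/4}\le2e^{1/4}\le e .$$

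The variational formula concludes the proof. □

## C Proof of Theorem 3.1: upper bound

Let $D_t=|m(\rho_t^{(n)})-m(\pi(\theta_t))|$. The main estimate holds for any feedback rule.

**Proposition C.1 (Tracking under feedback).** *Let the particles in Eq. (2) be driven by an adapted, absolutely continuous path $\theta_t$. Suppose that $\int_0^T|\dot\theta_t|^2dt$ has a deterministic bound for each $T$. Then, for every $\tau\ge2$ and every positive nonincreasing weight $\varepsilon_t$,*

$$\int_0^T\varepsilon_t\,\mathbb ED_t^2\,dt\le64\,\varepsilon_0\tau K_0+\frac{16+100pe^{-\tau}}n\int_0^T\varepsilon_t\,dt+168\,\tau^2\int_0^T\varepsilon_t\,\mathbb E|\dot\theta_t|^2dt .$$

*Proof.* Set $\theta_t=\theta_0$ for $t<0$, and define

$$\sigma^2=\frac{e^{-\tau}}n,\qquad b=np\sigma^2=pe^{-\tau},\qquad A_t=\tau\int_{t-\tau}^t|\dot\theta_r|^2dr,\qquad a(t)=\mathbb EA_t .$$

By Cauchy–Schwarz, $|\theta_r-\theta_{t-\tau}|^2\le A_t$ for $r\in[t-\tau,t]$.

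Let $\vartheta_t=\theta_t+\sigma\xi_t$, where the $\xi_t$ are standard Gaussian vectors, independent of each other and of the system. We compare the particles with equilibrium given either the current or the delayed noisy parameter:

$$g(t)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf X_t\mid\vartheta_t)\,\|\,\Pi_{\vartheta_t}\big),\qquad h(t)=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\mathbf X_t\mid\vartheta_{t-\tau})\,\|\,\Pi_{\vartheta_{t-\tau}}\big).$$

**Dissipation during the delay.** Condition on $\vartheta_{t-\tau}$. Later Brownian increments are independent of it. The joint drift differs from the Langevin drift of $\Pi_{\vartheta_{t-\tau}}$ by a conditionally bounded vector $u_r$, with

$$|u_r|^2\le n|\theta_r-\vartheta_{t-\tau}|^2\le2nA_t+2n\sigma^2|\xi_{t-\tau}|^2 .$$

Lemma B.1 gives

$$h(t)\le e^{-\tau}g(t-\tau)+na(t)+b\qquad(t\ge\tau). \tag{4}$$

For $0\le t<\tau$, apply the same lemma on $[0,t]$ and bound the initial entropy by Lemma B.2. This gives $h(t)\le2nK_0+na(t)+2b$.

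**Cost of updating the conditioning.** Conditioning on both $\vartheta_t$ and $\vartheta_{t-\tau}$ can only increase the expected divergence in $g(t)$. Lemma B.2 and the chain rule then yield

$$g(t)\le2h(t)+2I(\mathbf X_t;\vartheta_t\mid\vartheta_{t-\tau})+na(t)+2b,$$

where $I$ is conditional mutual information.

Given $(\mathbf X_t,\theta_t,\vartheta_{t-\tau})$, the law of $\vartheta_t$ is $\mathcal N(\theta_t,\sigma^2I_p)$. Comparing it with the reference law $\mathcal N(\vartheta_{t-\tau},\sigma^2I_p)$ gives

$$2I(\mathbf X_t;\vartheta_t\mid\vartheta_{t-\tau})\le\frac{\mathbb E|\theta_t-\vartheta_{t-\tau}|^2}{\sigma^2}\le e^\tau\big(na(t)+b\big).$$

Since $\tau\ge2$, it follows that

$$e^{-\tau}g(t)\le\tfrac12h(t)+2na(t)+2b. \tag{5}$$

**Solving the recursion.** For $t\ge\tau$, Eqs. (4) and (5) give

$$h(t)\le\tfrac12h(t-\tau)+2na(t-\tau)+na(t)+3b.$$

Iterating down to $[0,\tau)$, we obtain

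$$h(t)\le2^{1-\lfloor t/\tau\rfloor}nK_0+6b+5n\sum_{j\ge0}2^{-j}a(t-j\tau).$$

Now insert $m(\pi(\vartheta_{t-\tau}))$ in $D_t$. Lemmas B.2 and B.3 give

$$\begin{aligned}
\mathbb ED_t^2&\le\frac{16(h(t)+1)}n+4a(t)+\frac{4b}n\\
&\le32\cdot2^{-\lfloor t/\tau\rfloor}K_0+\frac{16+100b}n+84\sum_{j\ge0}2^{-j}a(t-j\tau).
\end{aligned}$$

Because the weight is nonincreasing, $\int_0^T\varepsilon_t\,a(t-j\tau)\,dt\le\tau^2\int_0^T\varepsilon_r\,\mathbb E|\dot\theta_r|^2dr$ for each $j$. Multiplying the last display by $\varepsilon_t$ and integrating proves the claim. □

*Proof of Theorem 3.1.* Write $\Gamma_t=\Gamma(\rho^{(n)}_t,\theta_t)$, so that $|\Gamma_t-\nabla\ell(\theta_t)|\le D_t\le2$. Integrate $\frac d{dt}\ell(\theta_t)=-\varepsilon_t\langle\nabla\ell(\theta_t),\Gamma_t\rangle$. Polarization and $\ell\ge0$ give the pathwise bound

$$\int_0^T\varepsilon_t\big(|\nabla\ell(\theta_t)|^2+|\Gamma_t|^2\big)dt\le2\ell(\theta_0)+\int_0^T\varepsilon_tD_t^2\,dt. \tag{6}$$

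Since $|\dot\theta_t|=\varepsilon_t|\Gamma_t|$, this verifies the hypothesis of Proposition C.1.

Take $\tau=1/(13\varepsilon_0)\ge2$. Then $168\tau^2|\dot\theta_t|^2\le|\Gamma_t|^2$, so the last term of the proposition is absorbed by the left side of Eq. (6). Since $64/13<5$, undoing the normalization proves the first claim.

If $\varepsilon_t\to0$, take $\tau=\log(100p)$ and choose $t_0$ with $13\tau\varepsilon_{t_0}\le1$. The same absorption works on $[t_0,\infty)$. By Eq. (6), the remaining contribution is at most $168\tau^2\varepsilon_0^2\,(2\ell(\theta_0)+4\varepsilon_0t_0)$, which does not depend on $n$ or $T$. □

## D Proof of Theorem 3.2: lower bound

**Roadmap of the proof.** Section D.1 builds a potential in which a block $w$ of the parameter selects a tag. Section D.2 builds an affine Gibbs gradient that steers $w$ toward a fresh tag, at a speed proportional to the sampling error. The system restarts periodically. Sections D.3 and D.4 show that in each period, with probability at least $1/2$, the error grows from order $n^{-1/2}$ to order one and is then sustained.

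We choose absolute constants $\kappa,B,c_1,\beta,c_2,K,C_0,n_0$, in this order. Take $J=1$ in case (a) and $J=n$ in case (b), and set

$$\tau=\frac{C_0}\varepsilon,\qquad k=\Big\lceil e^{8\tau}\,\frac nJ\log(2J)\Big\rceil,\qquad N=\lceil\sqrt n\,\rceil,\qquad r_j=\min\Big(1,\frac{2^jK}{\sqrt n}\Big).$$

We then choose auxiliary constants $\Lambda,\gamma,h,\nu,\lambda,\eta$, in this order. Among them, $\Lambda$ and $\lambda$ are large and the others are small. They depend on $n$ and $\varepsilon$, but affect neither the dimensions nor the constants in Assumption 2.1.

### D.1 Tags and the potential

The state is $(x,y,z)\in\mathbb R^k\times\mathbb R\times\mathbb R$, so $d=k+2$.

**Tags.** Let $\delta=1/100$. Fix a $\delta$-net of the unit sphere of $\mathbb R^k$ with at most $300^k$ points, and let $\mathcal E$ be the family of its nonempty subsets of size at most $J$. For $E\in\mathcal E$, define

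$$Q_E=\{x:\langle x,e\rangle\le R\ \text{ for all }e\in E\},\qquad R=\sqrt{2\log(J/\beta)}.$$

Compose $\mathrm{dist}(\cdot,Q_E)$ with a fixed smooth step function that is $0$ on $[0,1]$ and $1$ on $[3,\infty)$, and mollify at radius one. The resulting tag $g_E:\mathbb R^k\to[0,1]$ vanishes on $Q_E$. It equals $1$ wherever $\max_{e\in E}\langle x,e\rangle\ge R+4$. Its standard Gaussian mean is at most $Je^{-R^2/2}=\beta$.

The gradient of the distance to a convex set is $2$-Lipschitz on the region where that distance is at least one. Hence $|\nabla g_E|$ and $|\nabla^2g_E|$ are bounded by absolute constants.

**Codewords.** Choose unit vectors $a_E\in\mathbb R^q$ with $|\langle a_E,a_{E'}\rangle|\le1/8$ for $E\ne E'$. By Hoeffding's inequality, normalized random sign vectors achieve this with positive probability once $q>256\log|\mathcal E|$. We may thus take $q=O(kJ)$.

Let $\chi$ be smooth and vanish near $0$, with $\chi(r)=r$ on $[r_0/4,2]$, $0\le\chi(r)\le\min(r,3)$ and $|\chi'|\le3$. Let $\psi$ be a fixed smooth step function that is $0$ below $0.5$ and $1$ above $0.6$. For $w\in\mathbb R^q$, define

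$$b_E(w)=\chi(|w|)\,\psi\big(\langle w/|w|,a_E\rangle\big),\qquad G(x,w)=\sum_{E\in\mathcal E}b_E(w)g_E(x),\qquad U=\kappa\tanh(y)\,G(x,w).$$

Suppose that $j$ codewords have inner product at least $1/2$ with a unit vector. Their sum then has norm between $j/2$ and $\sqrt{j+j(j-1)/8}$, so $j\le7$. Thus at most seven terms contribute to $G$ or its derivatives at any $w$.

Each $|\nabla b_E|$ is bounded by an absolute constant. We can therefore fix an absolute $\kappa\in(0,1]$ such that

$$|U|,\ |\nabla_{x,y}U|,\ |\nabla^2_{x,y}U|,\ |\nabla_wU|,\ |\nabla_w\nabla_{x,y}U|\ \le\ \tfrac12. \tag{7}$$

Choose $B$ so that a standard stationary Ornstein–Uhlenbeck (OU) process stays in $[-B,B]$ for one unit of time with probability at least $9/10$. Set

$$c_1=\kappa\,\mathrm{sech}^4(B+1)/20,\qquad \beta=c_1/160 .$$

**Selecting a tag.** To a multiset $\hat x=\{\hat x^1,\dots,\hat x^n\}$ we associate $E(\hat x)\in\mathcal E$. If $J=n$, it consists of the net points nearest to the directions of the $\hat x^i$. If $J=1$, it consists of the net point nearest to the direction of $\sum_i\hat x^i$. Ties and zero vectors are resolved by a fixed rule.

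**Lemma D.1.** *Let $C_0$ be large, and let $\bar X^1,\dots,\bar X^n$ be independent standard Gaussian vectors in $\mathbb R^k$. With probability at least $1-1/n$, the following holds. Whenever $|\hat x^i-\bar X^i|\le2$ for all $i$, at least $9n/10$ indices satisfy*

$$\max_{e\in E(\hat x)}\langle\bar X^i,e\rangle\ \ge\ \tfrac14\sqrt{kJ/n}\ \ge\ \tfrac14e^{4\tau}\sqrt{\log(2J)} .$$

*Proof.* Suppose $J=n$. With probability at least $1-ne^{-k/8}\ge1-1/n$, all $|\bar X^i|$ exceed $\sqrt k/2$. The net point $e$ selected for $\hat x^i$ then satisfies

$$\langle\bar X^i,e\rangle\ge(1-\delta)(\sqrt k/2-2)-2\ge\sqrt k/4.$$

Suppose $J=1$, and let $\mathsf X$ be the matrix with columns $\bar X^i$. With probability at least $1-2e^{-2n}\ge 1-1/n$, its singular values are within $3\sqrt n$ of $\sqrt k$. Since $k/n$ is large, this gives $|\mathsf X^\top\mathsf X/k-I|\le\delta$ and $|\mathsf X|\le2\sqrt k$.

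The vector $u=\mathsf X\mathbf 1/\sqrt{nk}$ has norm within $\delta$ of $1$. It is also within $2\sqrt{n/k}\le\delta$ of $\sum_i\hat x^i/\sqrt{nk}$. Hence the selected point $e$ satisfies $|e-u|\le4\delta$, and

$$\big|\mathsf X^\top e-\sqrt{k/n}\,\mathbf 1\big|\le\big|\mathsf X^\top u-\sqrt{k/n}\,\mathbf 1\big|+8\delta\sqrt k\le9\delta\sqrt k .$$

At most $324\,\delta^2n<n/10$ coordinates of $\mathsf X^\top e$ can therefore be below $\frac12\sqrt{k/n}$. □

### D.2 The instance

**Observables.** Partition $\mathbb R^k$ into cells using the grid $k^{-1/2}\mathbb Z$ in each coordinate, so that each cell has diameter one. Take $\Lambda\in k^{-1/2}\mathbb N$, and number the cells in $[-\Lambda,\Lambda]^k$ by $l=1,2,\dots$.

Let $\psi_l:\mathbb R^k\to[0,1]$ be smooth, supported in cell $l$, and equal to $1$ at the points of that cell farther than $\gamma$ from its boundary. Let $\omega:\mathbb R^d\to[0,1]$ be smooth, compactly supported, even in $y$ and in $z$, and equal to $1$ on $[-\Lambda,\Lambda]^d$. Set

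$$\Phi(x,y,z)=\frac{\omega(x,y,z)}2\Big(\tanh y,\ \tanh z,\ \sum_l(n+1)^{-l}\psi_l(x)\Big).$$

Suppose that all particles lie in $[-\Lambda,\Lambda]^d$ and farther than $\gamma$ from the cell boundaries. Then the digits of $2n\,m_3(\rho^{(n)})$ in base $n+1$ are the cell counts. Thus $m_3(\rho^{(n)})$ is one of finitely many *labels* in $[0,1]$, and it determines the multiset $\hat x$ of the particles' cell centers.

The labels do not depend on $\gamma$. Take $\gamma\le r_0/1000$ smaller than a quarter of their minimal gap. Choose a smooth, compactly supported map $\mathrm{Code}$ from $\mathbb R$ to the unit ball of $\mathbb R^q$ that equals $a_{E(\hat x)}$ within distance $\gamma$ of the label of $\hat x$.

**Schedule.** Divide time into periods of length $2N\tau$. In the period starting at $t_*$, put $t_j=t_*+(N+j)\tau$ for $0\le j\le N$. For $j<N$, call $[t_j,t_j+h]$ the $j$-th *window*, where $h\le\gamma$. Fix two smooth periodic functions:

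- an amplitude $r(t)\in[0,1]$, equal to $0$ on $[t_*+h,t_0]$ and to $r_j$ on $[t_j+h,t_{j+1}]$;
- a gate $\varphi(t)\ge0$, supported in the windows, with integral $4/(\varepsilon\gamma)$ over each window. Its maximum is denoted by $\bar\varphi$.

**Objective and potential.** The parameter is

$$\theta=(w,\alpha,\zeta,f,v)\in\mathbb R^q\times\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R .$$

Thus $p=q+6=O(kJ)$, and $p,d$ obey the bounds of the theorem. Write $\hat f=f/\eta$, $\hat v=v/\eta$ and $\hat t=(e^\zeta-1)/\varepsilon$.

Let $W$ be a smooth convex radial function that vanishes up to radius $2$ and has slope $1$ from radius $3$ on. Define

$$\ell(\theta)=W(w)+\tfrac12\alpha^2+e^{-\zeta}+\tfrac\lambda2|f|^2+\eta^2\bar\varphi\,W(\hat v),$$

$$V=\tfrac12\big(|x|^2+y^2+(z-o(\theta))^2\big)-U(x,y,w),\qquad o(\theta)=\eta\tanh\ell(\theta).$$

The objective is convex. It is a function of the mean of $z$ under $\pi(\theta)$, so it has the form (1).

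We have $|\nabla\ell|\le C''(1+\ell)$ with $C''$ independent of $\eta\le1$. Hence $|\nabla o|\le1/2$ for small $\eta$. Together with Eq. (7), this gives the Hessian bounds and Assumption 2.1(i)–(ii).

The $(x,y)$-marginal of $\pi(\theta)$ has density proportional to $e^U$ against the standard Gaussian law, and $z\sim\mathcal N(o(\theta),1)$ is independent of it. The function $\Phi_1$ is odd in $y$. Hence $2|m_1(\pi(\theta))|$ is at most $e$ times the Gaussian mean of $|U|$, and that mean is at most $7\beta|w|$. Similarly, $\Phi_2$ is odd in $z$. Therefore

$$|m_1(\pi(\theta))|\le10\beta|w|,\qquad|m_2(\pi(\theta))|\le\eta. \tag{8}$$

**Gibbs gradient.** In each dimension, fix a smooth map $\mathrm{sat}$ into the unit ball such that $\mathrm{sat}(u)$ is a positive multiple of $u$ and equals $u/|u|$ for $|u|\ge1$. Put

$$s=m(\rho)-m(\pi(\theta)),\qquad \hat S=\tfrac14\big\langle s,\mathrm{sat}(\hat f/\nu)\big\rangle,\qquad \hat H=\hat f_3+m_3(\pi(\theta)),$$

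and define

$$\Gamma(\rho,\theta)=\nabla\ell(\theta)-\Big(\hat S\,\mathrm{sat}\Big(\frac{r(\hat t)\,\mathrm{Code}(\hat v)-w}\gamma\Big),\ \ \hat S,\ \ 0,\ \ \lambda\eta s,\ \ \eta\,\hat S\,\varphi(\hat t)\,\mathrm{sat}\Big(\frac{\hat H-\hat v}\gamma\Big)\Big).$$

For fixed $\theta$, the subtracted vector is linear in $s$, and its norm is at most $|s|$ when $\eta$ is small. So $\Gamma$ is an affine Gibbs gradient that satisfies Assumption 2.1(iii) with $L=1$.

**The resulting dynamics.** Start from $\theta_0=0$ and $\rho_0=\pi(\theta_0)$, so that $\ell(\theta_0)=1$. Since $\dot\zeta=\varepsilon e^{-\zeta}$, we have $\hat t=t$. The other coordinates solve

$$\begin{aligned}
\dot w&=\varepsilon\Big[\hat S\,\mathrm{sat}\Big(\frac{r(t)\,\mathrm{Code}(\hat v)-w}\gamma\Big)-\nabla W(w)\Big],\\
\dot{\hat v}&=\varepsilon\Big[\hat S\,\varphi(t)\,\mathrm{sat}\Big(\frac{\hat H-\hat v}\gamma\Big)-\bar\varphi\,W'(\hat v)\Big],\\
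\dot{\hat f}&=\varepsilon\lambda(s-\hat f),\qquad\qquad \dot\alpha=\varepsilon(\hat S-\alpha).
\end{aligned} \tag{9}$$

Thus $\hat f$ tracks the sampling error $s$, while $\hat v$ stores a label and $w$ moves toward the corresponding codeword. Since $|s|\le2$ and $|\hat S|\le1/2$, at all times

$$|w|\le3,\qquad|\hat v|\le3,\qquad|\hat f|\le2,\qquad|\alpha|\le\tfrac12 .$$

The coefficients are smooth and the particle drift has linear growth, so there is a unique global strong solution.

Let $(\bar X^i,\bar Y^i,\bar Z^i)$ be standard OU processes driven by the same Brownian motions and started from $(X^i_0,Y^i_0,Z^i_0-o(\theta_0))$. They are stationary and independent. Subtracting the equations, and using Eq. (7) and $\partial_yU\ge0$, gives

$$|X^i_t-\bar X^i_t|\le1,\qquad0\le Y^i_t-\bar Y^i_t\le1,\qquad|Z^i_t-\bar Z^i_t|\le\eta. \tag{10}$$

These differences are $2$-Lipschitz in time. The bounds hold for every parameter path, so they may be used before the auxiliary constants are fixed.

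### D.3 A good event in each period

Fix any period other than the first, and let $\xi_t=\frac1n\sum_i\tanh\bar Z^i_t$.

**Lemma D.2.** *The constants can be chosen, independently of the period, so that each of the following events has probability at least $0.95$.*

*(E1) All particles stay in $[-\Lambda,\Lambda]^d$ during the period.*

*(E2) Throughout every window, $|\xi_t|\ge16\gamma$, and every coordinate of every $X^i_t$ is farther than $\gamma$ from $k^{-1/2}\mathbb Z\cap[-\Lambda,\Lambda]$.*

*(E3) $|\hat f_t-s_t|\le\nu$ during the period. Here $\nu>0$ may be prescribed arbitrarily after $h$ is chosen.*

*(E4) $|\xi_t|\ge c_2/\sqrt n$ for at least half of the time in each of $[t_*,t_0]$ and $[t_0+1,t_1]$.*

*(E5) For each $j<N$, let $E_j$ be selected from the particles' cell centers at time $t_j$. Then at least $4n/5$ particles satisfy $g_{E_j}(X^i_t)=1$ throughout $[t_j,t_j+2\tau]$.*

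*(E6) For each $j<N$, at least half of the times $t\in[t_j+1,t_{j+1}]$ have two properties: $|\frac1n\sum_i\tanh\bar Y^i_t|\le c_1r_j/4$, and at least $4n/5$ particles satisfy $\sup_{[t-1,t]}|\bar Y^i|\le B$.*

*Proof.* We begin with the events that determine the absolute constants.

**(E4).** By the central limit theorem, there is an absolute $c_2>0$ with $\mathbb P(|\xi_t|<c_2/\sqrt n)\le1/100$ for large $n$. Markov's inequality, applied to the bad time in each interval, bounds the failure probability by $4/100$.

**(E6).** By Chebyshev's inequality, a fixed time fails with probability at most

$$\frac{16}{c_1^2nr_j^2}+\frac{10}n\le\frac{26}{c_1^2nr_j^2}.$$

Markov's inequality and a sum over $j$ bound the total failure probability by $52c_1^{-2}\big(\frac4{3K^2}+\frac Nn\big)$. This is below $0.05$ for large $K\ge1$ and $n_0$.

**(E5).** By Eq. (10), the cell centers are within distance $2$ of the $\bar X^i_{t_j}$, so Lemma D.1 applies. For each index that it provides, choose a maximizing $e_i\in E_j$. Then

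$$\langle\bar X^i_{t_j+u},e_i\rangle=e^{-u}\langle\bar X^i_{t_j},e_i\rangle+M^i_u .$$

Conditionally on the past at time $t_j$, the $M^i$ are independent OU processes started at zero. Integration by parts and Doob's inequality give $\mathbb E\sup_{u\le2\tau}|M^i_u|^2\le64\tau$.

For large $C_0$, each supremum therefore exceeds $e^\tau$ with probability at most $1/20$. By Chebyshev's inequality, more than $n/10$ of them do so with probability at most $20/n$. For large $C_0$ we also have

$$\tfrac14e^{2\tau}\sqrt{\log(2J)}-e^\tau\ge R+5 .$$

By Eq. (10), the remaining particles satisfy $\langle X^i_t,e_i\rangle\ge R+4$ on the whole interval. The total failure probability is at most $21N/n$, which is small for large $n_0$.

**(E1).** This follows for large $\Lambda$ from Eq. (10) and the stationarity and continuity of the OU paths.

**(E2).** Condition on the past at time $t_j-\gamma$. A coordinate of $X^i_{t_j}$ is then a Gaussian variable of variance $1-e^{-2\gamma}\ge\gamma$, plus an error of size at most $\gamma$. It lies within $2\gamma$ of a given grid point with probability $O(\sqrt\gamma)$. There are finitely many coordinates, windows and grid points. Also, the law of $\xi_{t_j}$ has no atom at zero.

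For small $\gamma$, the conditions in (E2) therefore hold with doubled margins at all the times $t_j$, with probability at least $0.98$. The particles differ from stationary OU paths by Lipschitz paths. So, for small $h$, the conditions persist through all windows with probability at least $0.95$.

**(E3).** The map $\Phi$ is Lipschitz. The vector $m(\pi(\theta))$ depends only on $(w,o)$. It is Lipschitz in $w$ by Eq. (7), and it changes by at most $\eta$ when $o$ varies in $[0,\eta]$. Moreover, $|\dot w|\le2$.

Hence there is $\Delta\in(0,1)$, independent of $\lambda$ and $\eta$, such that with probability at least $0.95$,

$$|s_t-s_{t'}|\le\nu/3+\eta\qquad\text{for all }t,t'\in[t_*-1,t_N]\text{ with }|t-t'|\le\Delta .$$

Solving the equation for $\hat f$ on $[t-\Delta,t]$ gives $|\hat f_t-s_t|\le4e^{-\varepsilon\lambda\Delta}+\nu/3+\eta$. Take $\lambda$ large and $\eta\le\nu/3$. □

### D.4 The error sustains itself

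Work on the intersection of (E1)–(E6), which has probability at least $1/2$. We also require

$$C_0\ge192\max(1/c_1,\,K/c_2),\qquad \nu\le c_1/1024,\qquad \eta\le\min\big(\gamma,\ c_2/(16\sqrt n)\big).$$

**Removing the tracking error.** Put $S_t=|s_t|/4$ and $H_t=m_3(\rho^{(n)}_t)$. By (E3), $|\hat H_t-H_t|\le\nu$. We also have $|\hat S_t-S_t|\le\nu$. Indeed, if $|\hat f|\ge\nu$, then $\langle s,\hat f/|\hat f|\rangle\ge|s|-2\nu$, and otherwise $|s|\le2\nu$.

Let $(w^*,v^*)$ solve the first two equations of (9) with $(S_t,H_t)$ in place of $(\hat S,\hat H)$, starting from $(w,\hat v)$ at time $t_*$. The inputs $S_t$ and $H_t$ still come from the actual system. The Lipschitz constants of these two equations are fixed before $\nu$ is chosen. For small $\nu$, Grönwall's inequality therefore gives

$$|w_t-w^*_t|\le\gamma\qquad\text{throughout the period.} \tag{11}$$

**Reading the label.** By (E1) and Eqs. (8) and (10), $S_t\ge|\xi_t|/8-\eta$. Hence $S_t\ge\gamma$ in every window, and $S_t\ge c_2/(16\sqrt n)$ at the times in (E4).

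In window $j$, events (E1) and (E2) make $H_t$ a constant label. The variable $v^*$ starts within distance $4$ of this label. It approaches the label at speed at least $\varepsilon\gamma\varphi(t)$ until it is within $\gamma$, since the term involving $W$ pushes in the same direction.

By the choice of $\varphi$, it is within $\gamma$ at the end of the window. It then stays constant until the next window. Consequently,

$$r(t)\,\mathrm{Code}(v^*_t)=r_ja_{E_j}\qquad\text{on }[t_j+h,t_{j+1}].$$

**Resetting.** On $[t_*+h,t_0]$, the vector $w^*$ moves radially inward, at speed at least $\varepsilon S_t$ while $|w^*|>\gamma$. By (E4),

$$\varepsilon\int_{t_*+h}^{t_0}S_t\,dt\ge\varepsilon\,\frac{c_2}{16\sqrt n}\,\frac{N\tau}4\ge\frac{c_2C_0}{64}\ge3 .$$

Thus $|w^*_{t_0}|\le\gamma$, whatever happened in earlier periods.

From then on $|w^*|\le1$, because its target lies in the unit ball, so $\nabla W(w^*)=0$. In each window, $w^*$ moves by at most $h\le\gamma$. On $[t_j+h,t_{j+1}]$, it moves straight toward $r_ja_{E_j}$, at speed $\varepsilon S_t$ until it is within $\gamma$.

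**Amplifying.** We prove by induction that

$$|w^*_{t_{j+1}}-r_ja_{E_j}|\le\gamma\qquad(0\le j<N). \tag{12}$$

For $j=0$, the distance to cover is at most $r_0+2\gamma\le2K/\sqrt n$. By (E4), the available distance is at least $c_2C_0/(64\sqrt n)\ge3K/\sqrt n$.

Let $j\ge1$. By the induction hypothesis and Eq. (11), throughout $[t_j,t_{j+1}]$ the vector $w_t$ stays within $3\gamma$ of the segment joining $r_{j-1}a_{E_{j-1}}$ and $r_ja_{E_j}$.

The two codewords have inner product at least $-1/8$, so the cosine of half their angle is at least $\sqrt{7/16}>0.66$. Since $r_{j-1}\ge r_j/2$, every point of the segment has norm between $0.33\,r_j$ and $r_j$. Its direction has inner product at least $0.66$ with one of the two codewords. As $\gamma\le r_j/1000$, it follows that

$$|w_t|\le2r_j,\qquad\max\big(b_{E_{j-1}}(w_t),\,b_{E_j}(w_t)\big)\ge r_j/4 .$$

By (E5), at least $3n/5$ particles carry both tags throughout $[t_j,t_{j+1}]$. For these particles, $G(X^i_t,w_t)\ge r_j/4$.

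Let $t$ be one of the times in (E6). At least $2n/5$ of these particles also satisfy $|\bar Y^i|\le B$ on $[t-1,t]$. For each of them,

$$Y^i_t-\bar Y^i_t\ \ge\ \kappa\int_{t-1}^te^{-(t-u)}\,\mathrm{sech}^2(Y^i_u)\,G(X^i_u,w_u)\,du\ \ge\ \frac{\kappa\,\mathrm{sech}^2(B+1)\,r_j}8 .$$

All other particles have $Y^i_t\ge\bar Y^i_t$. Hence

$$\frac1n\sum_i\big(\tanh Y^i_t-\tanh\bar Y^i_t\big)\ \ge\ \frac25\cdot\frac{\kappa\,\mathrm{sech}^4(B+1)\,r_j}8=c_1r_j .$$

By (E1), (E6) and Eq. (8), the first coordinate of $s_t$ is at least $\frac12\cdot\frac34c_1r_j-20\beta r_j=c_1r_j/4$. Therefore

$$S_t\ge c_1r_j/16\quad\text{on a subset of }[t_j+1,t_{j+1}]\text{ of measure at least }\tau/4. \tag{13}$$

The available distance is thus at least $c_1C_0r_j/64\ge3r_j$, while the distance to cover is at most $2r_j+2\gamma$. This proves Eq. (12), and with it Eq. (13) for all $1\le j<N$.

**Bounding the gradient from below.** For large $n_0$, at least $N/2$ of the indices $1\le j<N$ have $r_j=1$. By Eq. (13), the average of $S_t$ over the period is at least $c_1/256$. Integrating $\dot\alpha=\varepsilon(\hat S-\alpha)$ gives, for large $n_0$,

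$$\frac1{2N\tau}\int_{t_*}^{t_N}\alpha_t\,dt\ \ge\ \frac{c_1}{256}-\nu-\frac1{2NC_0}\ \ge\ \frac{c_1}{512}.$$

Finally, $|\nabla\ell(\theta)|^2\ge\alpha^2$ everywhere. By Jensen's inequality on the good event, every period after the first satisfies

$$\frac1{2N\tau}\int_{t_*}^{t_N}\mathbb E|\nabla\ell(\theta_t)|^2dt\ \ge\ \frac12\Big(\frac{c_1}{512}\Big)^2 .$$

The right side is an absolute constant. Averaging over periods proves Theorem 3.2. □

## E Proof of Corollary 3.3

Here $\bar\varepsilon=2^{3/2}\varepsilon\le1/26$ and $13\bar\varepsilon\le37\varepsilon$. Both upper bounds follow from Theorem 3.1.

For the lower bounds, note that $\mathcal P$ is nondecreasing in $p$, since unused parameters can be added. Theorem 3.2(a) thus gives $\mathcal P(n,p,\varepsilon)\ge c$ whenever $n_0\le n\le pe^{-C/\varepsilon}$. This covers the case $p\ge n^2$ and $\varepsilon\ge2C/\log p$. Taking $n=\lfloor pe^{-C/\varepsilon}\rfloor$ gives the lower bound on the supremum whenever this integer is at least $n_0$.

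The remaining claims follow once we show that $\mathcal P(n,1,\varepsilon)\ge c/n$ for all $n$. Take

$$V=\tfrac12\big(y^2+(z-\theta)^2\big),\qquad\ell=\tfrac12\theta^2,\qquad\Gamma(\rho,\theta)=\theta-\Big|\int\tanh y\,d\rho\Big|,$$

with $\theta_0=0$ and $\rho_0=\pi(0)$. The $Y^i$ are independent stationary OU processes, and $\dot\theta=\varepsilon(|\xi_t|-\theta)$ with $\xi_t=\frac1n\sum_i\tanh Y^i_t$. Hence $\mathbb E\theta_t\to\mathbb E|\xi_0|$.

By Hölder's inequality, $\mathbb E|\xi_0|\ge(\mathbb E\xi_0^2)^{3/2}/(\mathbb E\xi_0^4)^{1/2}$, which is at least an absolute multiple of $n^{-1/2}$. Since $\mathbb E|\nabla\ell(\theta_t)|^2\ge(\mathbb E\theta_t)^2$, the claim follows after decreasing $c$. □
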